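\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\title{On the Rate-Distortion Function of Sparse Run-Length Limited Sources with Delayed Feed-Forward and the Limits of Finite-Letter Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We evaluate the rate-distortion function with feed-forward delay $k$, at all distortion levels, for a class of binary sources under Hamming distortion. The class consists of all stationary, ergodic sources in which ones are at least $k$ samples apart and the probability of a one given the past is at most the root $\alpha_k$ of $\alpha=(1-\alpha)^k$. It contains the maximum-entropy $(k-1,\infty)$ run-length limited source. For renewal sources in the class whose hazard is non-increasing after the dead time, the answer is an explicit reverse water-filling, with a level that rises with the time since the last one. It follows that for every $k\ge2$ there is a binary Markov source whose curve has infinitely many phase transitions. Hence, unlike at delay one, no finite-letter formula with bounded alphabets covers all Markov sources. For an arbitrary stationary, ergodic binary source, we also determine exactly when the Shannon lower bound is attained with delay $k$.
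\end{abstract}

\section{Introduction}
A decoder that learns the past of a source can use it to predict the present. This does not lower the rate needed for a memoryless source, but it can do so for a source with memory. In source coding with feed-forward delay $k$, the encoder describes a whole block by one index. The decoder forms the $n$th reconstruction from that index and the true samples up to time $n-k$.

The model was introduced as competitive prediction in \cite{wm} and developed as a compression problem in \cite{pradhan,mw,rdff}. Its rate-distortion function is a multi-letter optimization of directed information \cite{rdff}. Venkataramanan and Pradhan \cite{vp} asked how to evaluate this function for arbitrary delay. They gave distortion measures for which a proposed test channel is optimal, and solved two examples with delay one. At delay one, Markov sources have a single-letter formula \cite{sp}; see also \cite{wm}. For longer delays, the lossless rate was found in \cite{sp} and numerical finite-block bounds in \cite{np}. Gray's low-distortion formula \cite{gray} also stays valid, because feed-forward does not help in its range. We know of no earlier evaluation of a whole curve for a finite-alphabet source with delay $k\ge2$, apart from cases that reduce to delay one.

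In this work we obtain whole curves for every delay. The sources are sparse sequences of events, each followed by a dead time of at least $k-1$ samples, and the distortion is Hamming distortion (Theorem \ref{thm:main} and Corollary \ref{corr:water}). The solution also shows that the single-letter theory for delay one cannot be extended. For each $k\ge2$, a simple Markov source has no finite-letter formula (Theorem \ref{thm:nofl}). For $k=2$, this source is an instance of the stock-market example of \cite{vp}. In the last section we drop the dead time and find the exact range in which the Shannon lower bound is tight. For general binary sources outside that range, the function remains unknown.

We use the classical optimality conditions of rate-distortion theory \cite{csiszar}. The recursion that gives our water level is known from work on the Lov\'asz local lemma \cite{shearer,lss}. The meaning of a single-letter formula is discussed in \cite{korner}, and a non-existence result for certain channels with memory appears in \cite{agarwal}. The main new step here is Lemma \ref{lem:gap}. It replaces the decoder's strategy between two events by a single random time, and shows that nothing is lost.

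\section{Source Coding with Delayed Feed-Forward}
\subsection{Problem Formulation}
Let $\{X_i\}_{i\in\mathbb Z}$ be a stationary, ergodic binary source with entropy rate $H$. We write $X^n=(X_1,\ldots,X_n)$ and $X^{\le i}=(\ldots,X_{i-1},X_i)$. Logarithms are natural and $h$ is the binary entropy function. Relative entropy is denoted $\KL(P\|Q)$, and $\kl(a\|b)$ is its value for two Bernoulli laws.

\begin{defi}
A \emph{tree} $\tau$ of length $n$ and delay $k$ is a sequence of maps $\hat x_i=\tau_i(x^{i-k})\in\{0,1\}$, $1\le i\le n$, which are constants for $i\le k$. Its distortion $d(x^n,\tau)$ is the number of $i$ with $\hat x_i\neq x_i$. A code of length $n$ consists of $M_n$ trees and an encoder that assigns one of them to each $x^n$.
\end{defi}

\begin{defi}
$R$ is achievable at distortion $D$ if there are codes with $\limsup\frac1n\log M_n\le R$ and $\limsup\frac1nE\,d(X^n,\tau)\le D$. The infimum of these rates is $R_k(D)$.
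\end{defi}

For $\lambda\ge0$, put
\begin{align*}
J(\lambda)&=\inf_{D\ge0}\{R_k(D)+\lambda D\},\\
J_n(\lambda)&=\min_{P_{\tau|X^n}}\{I(X^n;\tau)+\lambda E\,d(X^n,\tau)\}.
\end{align*}
The next lemma is the coding theorem of \cite{rdff,np} in the form we need.

\begin{lem}\label{lem:code}
For any $n$ and $P_{\tau|X^n}$, the rate $\frac1nI(X^n;\tau)$ is achievable at distortion $\frac1nE\,d(X^n,\tau)$. Moreover $J=\lim_nJ_n/n$, and
\begin{equation}\label{eq:leg}
R_k(D)=\sup_{\lambda>0}\{J(\lambda)-\lambda D\},\qquad D>0.
\end{equation}
\end{lem}
\begin{IEEEproof}
Cut time into blocks of length $n$, inserting a spare sample after each block independently with probability $\gamma\in(0,1)$. The stationary version of this cutting is mixing, so its product with the source is ergodic. We can therefore fix a cutting for which the empirical law of the blocks converges almost surely to $P_{X^n}$. Apply the type covering lemma \cite{ck} to the blocks, with trees as reconstruction letters. The spare samples add at most $\gamma$ to the distortion. Letting $\gamma\to0$ proves the first claim, and hence $J\le J_n/n$.

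Every code has $I(X^n;\tau)\le\log M_n$, so $\limsup J_n/n\le J$. Finally, $R_k$ is finite, non-increasing and, by time sharing, convex. This gives \eqref{eq:leg}.
\end{IEEEproof}

We will let $\tau$ depend on the past $X^{\le0}$ as well. This is asymptotically free, since $I(X^n;X^{\le0})=H(X^n)-nH=o(n)$ gives
\begin{equation}\label{eq:past}
I(X^n;\tau)\le I(X^n;\tau|X^{\le0})+o(n).
\end{equation}

\subsection{Evaluating the Rate-Distortion Function of Sparse Sources}
Let $\alpha_k$ be the root in $(0,1)$ of $\alpha=(1-\alpha)^k$. Thus $\alpha_1=1/2$ and $\alpha_2=(3-\sqrt5)/2$.

\begin{defi}
The source is \emph{$k$-sparse} if $\pi=\Pr(X_0=1)>0$ and, almost surely, any two ones are at distance at least $k$ and $\Pr(X_1=1|X^{\le0})\le\alpha_k$.
\end{defi}

When $X_i=1$, let $T_i$ be the distance to the next one, and let $P_i$ be the conditional law of $T_i$ given $X^{\le i}$. We treat such laws as measures on $\overline\N=\{1,2,\ldots,\infty\}$. The \emph{hazard} of a law $P$ at $t$ is $P(t)/P[t,\infty]$. For a $k$-sparse source, $P_i$ is almost surely carried by the integers $t\ge k$ and has hazard at most $\alpha_k$.

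At rate zero, the decoder of a sparse source does best by never announcing a one. This suggests the following question:

\emph{How far is the source from one in which an event, seen from $k$ steps earlier, never has probability more than $\epsilon$?}

Call a law $Q$ on $\overline\N$ \emph{$\epsilon$-admissible} if
\begin{equation}\label{eq:adm}
Q(s)\le\epsilon\,Q(s-k,\infty]\qquad\text{for all finite }s\ge1,
\end{equation}
and define
\[
\psi_\epsilon(P)=\inf\{\KL(P\|Q):Q\text{ is $\epsilon$-admissible}\}.
\]
This is a convex program in the law of one gap. It involves no test channel and no limit over block lengths.

\begin{thm}\label{thm:main}
For every $k\ge1$, every stationary, ergodic, $k$-sparse source and every $D>0$,
\[
R_k(D)=\sup_{0<\epsilon<1/2}\Big\{(\pi-D)\log\frac{1-\epsilon}{\epsilon}-\pi\Psi(\epsilon)\Big\},
\]
where $\Psi(\epsilon)=E[\psi_\epsilon(P_0)\,|\,X_0=1]$.
\end{thm}

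We first solve the problem for one gap. Fix $\epsilon\in(0,1/2)$ and put
\[
\beta=\frac{\epsilon}{1-\epsilon},\qquad\lambda=-\log\beta,
\]
so that $(1+\beta)\epsilon=\beta$. For $S\subseteq\N$, let $n_S(t)=|S\cap[1,t]|$ and
\[
\Delta(t,S)=n_S(t+k-1)+1-2\cdot\one\{t\in S\}.
\]
To interpret $\Delta$, suppose there are consecutive ones at times $i$ and $i+t$. The one at $i$ is the latest one visible to the decoder exactly at the times $i+k,\ldots,i+t+k-1$. This window contains a single source one, at $i+t$. Suppose that within the window the decoder outputs a one at time $i+s$ precisely when $s\in S$, where $S\subseteq[k,\infty)$. Then it makes $\Delta(t,S)$ errors there.

\begin{lem}\label{lem:gap}
Let $T$ have a law $P$ on $\{k,k+1,\ldots\}$ with hazard at most $\alpha_k$.

(a) If $S$ is a random finite set with finitely many possible values, jointly distributed with $T$, then
\[
I(T;S)+\lambda E\Delta(T,S)\ge\lambda-\psi_\epsilon(P).
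\]

(b) The minimum of
\[
F(P,\mu)=-\sum_tP(t)\log E_{S\sim\mu}\,\beta^{\Delta(t,S)}
\]
over laws $\mu$ on subsets of $\{k,k+1,\ldots\}$ is $\lambda-\psi_\epsilon(P)$.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: from sets to random times.} For a law $\nu$ on $\overline\N$, put
\[
f_\nu(t)=\nu(t)+\epsilon\,\nu[t+k,\infty].
\]
Delete each point of $S$ independently with probability $\beta$, and let $\nu_S$ be the law of the first remaining point ($\infty$ if there is none). Then
\begin{align*}
\nu_S[t,\infty]&=\beta^{n_S(t-1)},\\
\nu_S(t)&=(1-\beta)\beta^{n_S(t-1)}\one\{t\in S\}.
\end{align*}
Checking the cases $t\in S$ and $t\notin S$ gives
\[
\beta^{\Delta(t,S)}=\beta\nu_S[t+k,\infty]+(1+\beta)\nu_S(t)\beta^{\ell},
\]
where $\ell=n_S(t+k-1)-n_S(t)$. Hence
\begin{equation}\label{eq:key}
\beta^{\Delta(t,S)}\le(1+\beta)f_{\nu_S}(t),
\end{equation}
with equality for all $t$ if the points of $S$ are at least $k$ apart.

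Let $Q$ be admissible. For the point mass $\delta_s$, condition \eqref{eq:adm} says that $\sum_{t<\infty}Q(t)f_{\delta_s}(t)\le\epsilon$. This also holds for $s=\infty$, and so by linearity for every $\nu$. By \eqref{eq:key},
\begin{equation}\label{eq:dual}
\sum_{t<\infty}Q(t)\beta^{\Delta(t,S)}\le\beta\qquad\text{for every }S.
\end{equation}
If $\KL(P\|Q)<\infty$, the log-sum inequality and \eqref{eq:dual} give
\begin{multline*}
I(T;S)+\lambda E\Delta(T,S)+\KL(P\|Q)\\
=E\log\frac{P(T|S)}{Q(T)\beta^{\Delta(T,S)}}\ge\lambda.
\end{multline*}
This proves (a). Averaging \eqref{eq:dual} over $\mu$ and applying Jensen's inequality gives $F(P,\mu)\ge\lambda-\psi_\epsilon(P)$.

It remains to find $\mu$ and an admissible $Q$ such that $F(P,\mu)=\lambda-\KL(P\|Q)$. If $\epsilon\ge\alpha_k$, take $Q=P$ and $S=\emptyset$. From now on, let $\epsilon<\alpha_k$.

\emph{Step 2: the best random time.} The laws on the one-point compactification $\overline\N$ form a compact set. Each $f_\nu(t)$ is continuous in $\nu$ and at most $1$. So $E\log f_\nu(T)$ is upper semicontinuous and has a maximizer $\nu$. The maximum is at least $\log\epsilon$, the value at $\delta_\infty$. In particular, $f_\nu(t)>0$ whenever $P(t)>0$.

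Compare $\nu$ with $(1-\gamma)\nu+\gamma\delta_s$ and let $\gamma\downarrow0$. Monotone convergence of the difference quotients gives
\[
E\big[f_{\delta_s}(T)/f_\nu(T)\big]\le1,\qquad s\in\overline\N.
\]
The left side averages to $1$ under $\nu$, so equality holds at every atom of $\nu$.

Set $Q(t)=\epsilon P(t)/f_\nu(t)$ for finite $t$, with $Q(t)=0$ where $P(t)=0$. The case $s=\infty$ shows that these masses sum to at most $1$, and we put the remainder at $\infty$. The cases $s<\infty$ then say that $Q$ is admissible, and that
\begin{equation}\label{eq:tight}
Q(s)=\epsilon\,Q(s-k,\infty]\qquad\text{if }\nu(s)>0.
\end{equation}
In particular, $\nu(s)=0$ for $s<k$.

\emph{Step 3: a bound on the decay of $\nu$.} Write $m_t=\nu[t,\infty]$, so that $m_t=1$ for $t\le1$. We claim that
\begin{equation}\label{eq:decay}
m_{t+k}\ge\beta m_t\qquad\text{for every integer }t.
\end{equation}
By \eqref{eq:tight} and the definition of $Q$,
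\[
P(t)=\nu(t)\,Q(t-k,\infty]+Q(t)\,m_{t+k}.
\]
Let $U\sim\nu$ and $V\sim Q$ be independent. Put $T'=U$ if $V>U-k$, and $T'=V$ otherwise. The last identity says that $T'$ has law $P$. From the definition of $T'$,
\begin{align*}
\{U\ge t,\ V\ge t\}&\subseteq\{T'\ge t\},\\
\{T'\ge t+k\}&\subseteq\{U\ge t+k,\ V>t\}.
\end{align*}
The hazard bound and $(1-\alpha_k)^k=\alpha_k>\epsilon$ give $P[t+k,\infty]\ge\epsilon P[t,\infty]>0$.

Suppose that $\nu(t)>0$. Then \eqref{eq:tight} gives $Q(t,\infty]\le(1-\epsilon)Q[t,\infty]$, and therefore
\begin{align*}
(1-\epsilon)\,m_{t+k}\,Q[t,\infty]&\ge P[t+k,\infty]\\
&\ge\epsilon P[t,\infty]\ge\epsilon\,m_t\,Q[t,\infty].
\end{align*}
The first inequality shows that $Q[t,\infty]>0$, so \eqref{eq:decay} holds at $t$. If $\nu(t)=0$, let $t'$ be the next finite atom of $\nu$. Then $m_{t+k}\ge m_{t'+k}\ge\beta m_{t'}=\beta m_t$. If there is no such atom, then $m_{t+k}=m_t$. This proves \eqref{eq:decay}.

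\emph{Step 4: from the random time back to sets.} Build $S$ by scanning $s=1,2,\ldots$. Call $s$ \emph{free} if $S$ has no point in $[s-k+1,s-1]$. Only a free $s$ can be added to $S$, and it is added with probability
\[
\theta_s=\frac{m_s-m_{s+1}}{m_s-\beta m_{s-k+1}},
\]
where $0/0=0$. By \eqref{eq:decay}, $\theta_s\in[0,1]$. The points of $S$ lie in $[k,\infty)$ and are at least $k$ apart. Because of this spacing,
\[
(1-\beta)\beta^{n_S(s-1)}\one\{s\text{ free}\}=\beta^{n_S(s-1)}-\beta\cdot\beta^{n_S(s-k)}.
\]
Suppose that $E\nu_S(u)=\nu(u)$ for all $u<s$. Then the right side has mean $m_s-\beta m_{s-k+1}$. Multiplying by $\theta_s$ gives $E\nu_S(s)=\nu(s)$. By induction, $E\nu_S=\nu$.

Let $\mu$ be the law of $S$. Equality holds in \eqref{eq:key}, so whenever $P(t)>0$,
\[
E_\mu\beta^{\Delta(t,S)}=(1+\beta)f_\nu(t)=\beta P(t)/Q(t).
\]
Thus $F(P,\mu)=\lambda-\KL(P\|Q)$, which proves (b).
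\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:leg}, it is enough to show that
\begin{equation}\label{eq:J}
J(\lambda)=\pi\big(\lambda-\Psi(\epsilon)\big).
\end{equation}

We first settle measurability. Let $\mathcal F$ be the countable family of laws with rational weights on finitely many finite subsets of $[k,\infty)$. The infimum of $F(P,\cdot)$ over $\mathcal F$ is still $\lambda-\psi_\epsilon(P)$. To see this, give $\emptyset$ a small extra weight, which bounds the logarithms. Then truncate $S$, round the weights, and use bounded convergence. So $\psi_\epsilon(P_i)$ is measurable, and for any $\gamma>0$ we can choose a $\gamma$-optimal $\mu\in\mathcal F$ as a measurable function of $P_i$.

\emph{Converse.} Draw $\tau$ from $X^n$ by any test channel, and let it output zeros after time $n$. For $1\le i\le n$ with $X_i=1$, put
\[
S_i=\{s\ge k:\ \tau_{i+s}(X^i0^{s-k})=1\}.
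\]
The windows $[i+k,\,i+T_i+k-1]$ of these indices are disjoint, and together they contain at most one source one after time $n$. Hence
\[
\sum_{i=1}^nX_i\,\Delta(T_i,S_i)\le d(X^n,\tau)+1.
\]
Let $Y_0$ consist of $X^{\le0}$ and the time of the first one after $0$. For $i\ge1$, let $Y_i=T_i$ if $X_i=1$, and $Y_i=0$ otherwise. Then $Y_0^{i-1}$ determines $X^{\le i}$, and on $\{X_i=1\}$ the two are equivalent. Since $\tau$ depends on the source only through $X^n$,
\[
I(X^n;\tau)\ge\sum_{i=1}^nI(Y_i;\tau|Y_0^{i-1}).
\]
Condition on a value of $Y_0^{i-1}$ with $X_i=1$. Then $Y_i$ has law $P_i$, and $S_i$ is a function of $\tau$. Applying Lemma \ref{lem:gap}(a), averaging and summing over $i$ gives
\[
J_n(\lambda)\ge n\pi(\lambda-\Psi(\epsilon))-\lambda.
\]

\emph{Achievability.} Given $X^{\le0}$, form a random tree as follows. For each string $x^i$ that ends in a one, draw an independent set $S$ from the $\gamma$-optimal law chosen for the history $(X^{\le0},x^i)$. While this one is the latest visible, the tree outputs $\one\{s\in S\}$ at time $i+s$. Until a one of the block is visible, it outputs zeros, and this causes at most one error. Thus
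\[
d(X^n,\tau)\le1+\sum_{i=1}^nX_i\,\Delta(T_i,S_i),
\]
where $S_i$ is the set drawn for $X^i$.

Let $\Lambda(\tau)$ be the law of this tree given $X^{\le0}$, and put $G=\sum_\tau\Lambda(\tau)\beta^{d(X^n,\tau)}$. The sets $S_i$ are independent given the source, so Lemma \ref{lem:gap}(b) gives
\[
E[-\log G]\le\lambda+n\pi(\lambda-\Psi(\epsilon)+\gamma).
\]
Now use the test channel $\Lambda(\tau)\beta^{d(X^n,\tau)}/G$. Its mean divergence from $\Lambda$ is an upper bound on $I(X^n;\tau|X^{\le0})$. Hence
\[
I(X^n;\tau|X^{\le0})+\lambda E\,d(X^n,\tau)\le E[-\log G].
\]
Apply \eqref{eq:past}, divide by $n$, and let $n\to\infty$ and then $\gamma\to0$. Together with the converse, this proves \eqref{eq:J}.
\end{IEEEproof}

\subsection{Renewal and Markov Sources}
For a renewal source the gaps are i.i.d.\ with some law $P$, so $\Psi(\epsilon)=\psi_\epsilon(P)$. We now solve this program when the hazard does not increase after the dead time. Define levels by $\zeta_j=0$ for $j<0$ and
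\begin{equation}\label{eq:zeta}
\zeta_j=\min\Big\{1,\ \frac{\epsilon}{\prod_{l=1}^{k-1}(1-\zeta_{j-l})}\Big\},\qquad j\ge0,
\end{equation}
with $\epsilon/0=\infty$. By induction, $\zeta_j$ is non-decreasing in $j$ and in $\epsilon$.

\begin{corr}\label{corr:water}
Consider a stationary renewal source with gaps $T\ge g\ge k$. Suppose that the hazards $r_j=\Pr(T=g+j\,|\,T\ge g+j)$ satisfy $\alpha_k\ge r_0\ge r_1\ge\cdots$. Then Theorem \ref{thm:main} holds with
\begin{equation}\label{eq:water}
\Psi(\epsilon)=\sum_{j\ge0}\Pr(T\ge g+j)\,\kl\big(r_j\,\|\min\{r_j,\zeta_j\}\big).
\end{equation}
\end{corr}
\begin{IEEEproof}
Let $Q$ be admissible with $\KL(P\|Q)<\infty$. Moving its mass below $g$ to $\infty$ preserves both admissibility and the divergence, so assume there is no such mass. Let $\eta_j$ be the hazard of $Q$ at $g+j$, with $\eta_j=0$ for $j<0$. The chain rule gives
\[
\KL(P\|Q)=\sum_{j\ge0}\Pr(T\ge g+j)\,\kl(r_j\|\eta_j),
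\]
and \eqref{eq:adm} becomes
\begin{equation}\label{eq:lll}
\eta_j\prod_{l=1}^{k-1}(1-\eta_{j-l})\le\epsilon.
\end{equation}
By induction, \eqref{eq:lll} forces $\eta_j\le\zeta_j$. So the sum in \eqref{eq:water} is a lower bound.

It remains to check that $\eta_j=\min\{r_j,\zeta_j\}$ satisfies \eqref{eq:lll}. Fix $j$, and let $i\in[0,j]$ be the least index with $\zeta_i\ge\eta_j$. For $1\le l\le i$ we have $\zeta_{i-l}<\eta_j\le r_{j-l}$ and $\zeta_{i-l}\le\zeta_{j-l}$, so $\zeta_{i-l}\le\eta_{j-l}$. For $l>i$ this is trivial. The left side of \eqref{eq:lll} is therefore at most $\zeta_i\prod_{l=1}^{k-1}(1-\zeta_{i-l})\le\epsilon$.
\end{IEEEproof}

For $k=1$ the level is the constant $\epsilon$, and \eqref{eq:water} is ordinary reverse water-filling. For $k\ge2$ the level rises with $j$, so terms enter the sum one at a time as $\epsilon$ decreases. This bears on a second question: \emph{Is there a finite-letter formula for Markov sources with delay $k$?}

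By a \emph{finite-letter formula} we mean an expression built in finitely many steps from real constants, arithmetic, $\exp$, $\log$, comparisons, and infima or suprema over finitely many real variables. This includes every min-max expression in entropies of finitely many random variables with bounded alphabets.

Such a formula defines a function that is first-order definable in the real exponential field. That structure is o-minimal \cite{wilkie}. Consequently, every definable function of one variable is $C^2$ outside a finite set \cite[Ch.~7]{vdd}.

\begin{thm}\label{thm:nofl}
Let $k\ge2$ and $0<p\le\alpha_k$. Consider the binary Markov source of order $k-1$ that emits a one with probability $p$ after $k-1$ zeros, and with probability $0$ otherwise.

(a) There are infinitely many distortions near which $R_k$ is not $C^2$. In particular, $R_k$ has no finite-letter formula.

(b) No finite-letter formula in $D$ and the transition probabilities gives $R_k(D)$ for all binary Markov sources of order $k-1$ with strictly positive transition probabilities.
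\end{thm}
\begin{IEEEproof}
(a) Corollary \ref{corr:water} applies with $g=k$ and $r_j=p$, so
\[
\Psi(\epsilon)=\sum_{j\ge0}(1-p)^j\,\kl\big(p\,\|\min\{p,\zeta_j(\epsilon)\}\big).
\]
Each $\zeta_j$ is continuous, is at least $\epsilon$, and tends to $0$ with $\epsilon$. Where it is below $1$, it is a rational function with derivative at least $1$. So there is a unique $\epsilon_j\in(0,p]$ with $\zeta_j(\epsilon_j)=p$. When $\zeta_j<1$, \eqref{eq:zeta} gives
\[
\zeta_{j+1}=\min\Big\{1,\ \zeta_j\,\frac{1-\zeta_{j-k+1}}{1-\zeta_j}\Big\}.
\]
Since $k\ge2$, induction shows that $\zeta_{j+1}>\zeta_j$ there. Hence $\epsilon_0>\epsilon_1>\cdots$.

Near $\epsilon_j$, the terms with index above $j$ vanish and those with index below $j$ are analytic. Term $j$ vanishes to the right of $\epsilon_j$. To the left it is analytic, with leading part
\[
\frac{(1-p)^j\,\zeta_j'(\epsilon_j)^2}{2p(1-p)}\,(\epsilon-\epsilon_j)^2.
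\]
By \eqref{eq:J}, the concave function $J$ is $C^1$ near $\lambda_j=\log\frac{1-\epsilon_j}{\epsilon_j}$, and its one-sided second derivatives at $\lambda_j$ differ.

Put $D_j=J'(\lambda_j)$. The derivative $J'$ is non-negative, non-increasing, and not constant near any $\lambda_j$. So the $D_j$ are positive and take infinitely many values. If $R_k$ were $C^2$ near $D_j$, then \eqref{eq:leg} would give $R_k'(J'(\lambda))=-\lambda$ near $\lambda_j$. Differentiating from either side would give $R_k''(D_j)J''(\lambda_j\pm)=-1$, which is a contradiction.

(b) Replace the transition probability $0$ by $\delta\in(0,p)$. Call the new source $X'$, and its Lagrangian $J^\delta$. Drive both sources by the same i.i.d.\ uniform variables, emitting a one when the variable is below the current transition probability. After $k-1$ consecutive variables above $p$, the two states agree, and they keep agreeing until a variable falls below $\delta$. Hence $e=\Pr(X_0\neq X_0')\to0$ as $\delta\to0$.

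Let $W=X^n\oplus X'^n$. From a tree $\tau'$ drawn from $X'^n$, form the tree $\tau(x)=\tau'(x\oplus W)$. Then $I(X^n;\tau)\le H(W)+I(X'^n;\tau')$, and the mean distortion grows by at most $ne$. The same holds with the roles exchanged, so
\[
|J(\lambda)-J^\delta(\lambda)|\le h(e)+\lambda e.
\]
A formula as in (b) would make $J^\delta(\lambda)$ definable in $(\delta,\lambda)$. Its limit $J$ would then be definable, but $J$ fails to be $C^2$ at every $\lambda_j$.
\end{IEEEproof}

\section{Examples}
\subsection{Stock-market example with a two-day delay}
In the example of \cite{vp}, an insider uses a finite rate to warn an investor of price drops. Each missed drop and each false alarm costs one unit. Take two price levels. Suppose the high price drops with probability $p$, and the low price always recovers on the next day. Let $X_i=1$ mark a drop on day $i$. This sequence determines the prices, and $\pi=p/(1+p)$.

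An investor who knows the previous day's price needs the rate \cite{vp}
\[
R_1(D)=(1-\pi)\Big[h(p)-h\Big(\frac D{1-\pi}\Big)\Big]
\]
for $D\le\pi$ and $p\le1/2$. Now suppose the prices reach the investor one day later.

\begin{prop}
For $0<p\le(3-\sqrt5)/2$ and $D>0$,
\begin{multline*}
R_2(D)=\sup_{0<\epsilon<1/2}\Big\{(\pi-D)\log\frac{1-\epsilon}\epsilon\\
-\pi\sum_{0\le j<L}(1-p)^j\,\kl(p\|\zeta_j)\Big\}.
\end{multline*}
Here $\zeta_0=\epsilon$, $\zeta_{j+1}=\epsilon/(1-\zeta_j)$, and $L$ is the first index with $\zeta_L\ge p$. We have $L=\infty$ exactly when $\epsilon\le p(1-p)$.
\end{prop}
\begin{IEEEproof}
The formula is Corollary \ref{corr:water} with $k=g=2$. If $\epsilon\le p(1-p)$, then $\zeta_j<p$ implies $\zeta_{j+1}<p$. Conversely, if all $\zeta_j<p$, they increase to a limit $\zeta\le p<1/2$, and $\epsilon=\zeta(1-\zeta)\le p(1-p)$.
\end{IEEEproof}

The low-rate piece of the curve has $L=1$, which means $p/(1+p)\le\epsilon<p$. On this piece,
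\[
D=\pi(1-p+\epsilon),\qquad R_2=\pi\,[h(p)-h(\epsilon)].
\]
It is achieved by warning only about the first day on which a new drop is possible. As $\epsilon$ decreases to $p(1-p)$, the curve passes through infinitely many pieces, one for each value of $L$.

\subsection{Maximum-entropy run-length limited sources}
The maximum-entropy source under the $(g-1,\infty)$ run-length constraint is the renewal source with $\Pr(T=t)=(1-\alpha_g)^t$ for $t\ge g$. Its hazard is the constant $\alpha_g$, and $\pi=1/(g-1+1/\alpha_g)$. Since $\alpha_g\le\alpha_k$ for $k\le g$, Corollary \ref{corr:water} gives the whole curve for each delay $k=1,\ldots,g$, with
\[
\Psi(\epsilon)=\sum_{j\ge0}(1-\alpha_g)^j\,\kl\big(\alpha_g\,\|\min\{\alpha_g,\zeta_j\}\big).
\]
The delay enters only through the recursion \eqref{eq:zeta}.

\section{Sources without a Run-Length Constraint}
We now consider any stationary, ergodic binary source and ask: \emph{For which $D$ is the Shannon lower bound attained with delay $k$?} Gray's sufficient condition without feed-forward \cite{gray} involves blocks of every length. With delay $k$, blocks of length $k$ decide the question.

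Let $\mathcal C_k(D)$ be the set of output laws of $k$ uses of a binary symmetric channel with crossover probability $D$, over all input laws on $\{0,1\}^k$. It is closed and convex. For $D<1/2$, the output law determines the input law.

\begin{thm}\label{thm:slb}
For a stationary, ergodic binary source and $0<D<1/2$, we have $R_k(D)\ge H-h(D)$. Equality holds if and only if the conditional law of $X_1^k$ given $X^{\le0}$ lies in $\mathcal C_k(D)$ almost surely.
\end{thm}
\begin{IEEEproof}
Let $\lambda=\log\frac{1-D}D$ and $Z_i=X_i\oplus\hat X_i$. Every test channel satisfies
\begin{multline}\label{eq:slb}
I(X^n;\tau)+\lambda E\,d(X^n,\tau)=H(X^n)+n\log(1-D)\\
+\sum_{i=1}^nE\,\kl\big(\Pr(Z_i=1|\tau,X^{i-1})\,\|\,D\big).
\end{multline}
Since $\log(1-D)=\lambda D-h(D)$, the lower bound follows from Lemma \ref{lem:code}.

Suppose equality holds. For the minimizers in $J_n(\lambda)$, the sum in \eqref{eq:slb} is then $o(n)$. So we can choose $i\in[n/2,n-k]$ such that its terms $i+1,\ldots,i+k$ add up to $o(1)$. By the chain rule and Pinsker's inequality, the law of $Z_{i+1}^{i+k}$ given $(\tau,X^i)$ approaches the i.i.d.\ Bernoulli$(D)$ law in mean total variation.

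The block $\hat X_{i+1}^{i+k}$ is a function of $(\tau,X^i)$. Averaging over $\tau$ therefore shows that the law of $X_{i+1}^{i+k}$ given $X^i$ has mean distance $o(1)$ from $\mathcal C_k(D)$. Stationarity and martingale convergence give the stated condition.

Conversely, assume the condition. Let $\sigma_i$ be the input law that produces the law of $X_{i+1}^{i+k}$ given $X^{\le i}$. Start from $X^{\le0}$ and independent i.i.d.\ Bernoulli$(D)$ variables $Z_i$. Draw $\hat X_1^k$ from $\sigma_0$. For $i=1,2,\ldots$, set $X_i=\hat X_i\oplus Z_i$ and draw $\hat X_{i+k}$ from $\sigma_i(\cdot\,|\hat X_{i+1}^{i+k-1})$.

We claim that $X^{\le i}$ has the source law, and that given $X^{\le i}$ the block $\hat X_{i+1}^{i+k}$ has law $\sigma_i$. If this holds for $i$, then $X^{\le i+k}$ has the source law. Given $X^{\le i+1}$, the block $\hat X_{i+2}^{i+k}$ is independent of $Z_{i+2}^{i+k}$. Its law is thus an input law that produces the correct conditional law of $X_{i+2}^{i+k}$. By uniqueness, it is the corresponding marginal of $\sigma_{i+1}$. This proves the claim for $i+1$.

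The past and the random seeds used in the draws define a tree $\tau$ of delay $k$, independent of the $Z_i$. It satisfies $E\,d(X^n,\tau)=nD$ and $I(X^n;\tau|X^{\le0})=n(H-h(D))$. Now apply \eqref{eq:past} and Lemma \ref{lem:code}.
\end{IEEEproof}

\subsection{Evaluating the Critical Distortion}
Consider the binary symmetric Markov source with transition probability $q\in(0,1/2)$, and put $\rho=1-2q$. Gray's critical distortion \cite{gray} is
\[
D^*_\infty=\frac12\Big(1-\frac{\sqrt\rho}{1-q}\Big).
\]
For $D^*_\infty<D<1/2$, define $\theta\in(0,\frac\pi2)$ and $c\in(0,1)$ by
\[
\cos\theta=\frac{q(1-2D)}{2\sqrt{\rho D(1-D)}},\qquad c=\sqrt{\frac{\rho D}{1-D}},
\]
and let $\phi=\arg(e^{\mathrm i\theta}-c)\in(0,\pi)$. In this subsection $\pi$ is the usual constant.

\begin{prop}
For $0<D<1/2$, we have $R_k(D)=h(q)-h(D)$ if and only if $D\le D^*_k$, where $D^*_k$ is the unique solution of $k\theta+\phi=\pi$.
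\end{prop}
\begin{IEEEproof}
Use the symbols $\pm1$ and put $\omega=1/(1-2D)$. By symmetry we may condition on $X_0=1$. Inverting the channel gives the input word $y^j$ the signed weight $2^{-j}A_j$, where
\[
A_j=E\prod_{i=1}^j(1+\omega y_iX_i).
\]
By Theorem \ref{thm:slb}, we must decide when all these weights with $j\le k$ are non-negative.

Let $B_j$ be the same expectation with an extra factor $\omega X_{j+1}$. Then $A_0=1$, $B_0=\rho\omega$, and
\begin{align*}
A_{j+1}&=A_j+y_{j+1}B_j,\\
B_{j+1}&=\rho\,(B_j+y_{j+1}\omega^2A_j).
\end{align*}
Let $a_j$ be the value of $A_j$ for the alternating word $-1,+1,-1,\ldots$. It satisfies $a_0=1$, $a_1=1-\rho\omega$ and
\[
a_{j+2}=(1-\rho)a_{j+1}-\rho(\omega^2-1)a_j.
\]

We claim that the necessary condition $a_1,\ldots,a_k\ge0$ is also sufficient. It implies $a_1,\ldots,a_{k-1}>0$, because a first zero is followed by a negative term. With $u_j=B_j/A_j$ and $v=y_{j+1}u_j>-1$, we have
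\[
A_{j+1}=A_j(1+v),\qquad|u_{j+1}|=\rho\,\frac{\omega^2+v}{1+v}.
\]
The last expression decreases in $v$, and the alternating word has $v=-|u_j|$ at each step. By induction, this word maximizes $|u_j|$ for every $j<k$. So every word has $|u_j|<1$ for $j<k-1$ and $|u_{k-1}|\le1$. This proves the claim.

For $D>D^*_\infty$, solving the recurrence shows that $a_j$ is a positive multiple of $\sin((j+1)\theta)-c\sin(j\theta)$, and hence of $\sin(j\theta+\phi)$. The condition is therefore $k\theta+\phi\le\pi$. Both $\theta$ and $c$ increase with $D$, and $\phi$ increases with each of them. The quantity $k\theta+\phi$ tends to $0$ as $D\downarrow D^*_\infty$. It is at least $\pi$ at $D=q$, where $a_1=0$. So $D^*_k$ exists and is unique. Finally, $\mathcal C_k(D)$ grows as $D$ decreases, which covers $D\le D^*_\infty$.
\end{IEEEproof}

The thresholds decrease strictly from $D^*_1=q$ to Gray's value. For $q=1/4$, they are $D^*_1=0.25$, $D^*_2\approx0.078$ and $D^*_3\approx0.050$, with $D^*_\infty\approx0.029$.

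\end{document}
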